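# The number of state solves needed for nonconvex optimization with infinitely many states

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors, how many state problems must be solved in the worst case to find an $\varepsilon$-stationary point of a nonconvex objective $J(f(u,\cdot))$. The design $u$ ranges over a compact convex set of arbitrary dimension, and the states are indexed by a $d$-dimensional cube. We assume that $f$ and $\nabla_u f$ are Hölder of order $s$ in the index, that $\nabla_u f$ is Lipschitz in the design with values in a Hölder space of order $r\le s$, and that the known functional $J$ has $p$ bounded Lipschitz derivatives represented by measures. For randomized methods the answer is $\varepsilon^{-a}$ with
$$a=\max\Big\{2,\ 2+\frac{d-2r}{d+2s},\ 1+\frac{d}{ps}\Big\}.$$
For deterministic methods the exponent is $\max\{2,\,2+(d-r)/s\}$. For expected values and mean–variance objectives, the third term in $a$ is absent. In the Lipschitz setting of the continuous stochastic gradient method, $a=\max\{7/3,\,d+1\}$. The upper bounds are attained by multilevel methods that reuse earlier state solves. The lower bounds hold for all adaptive algorithms, already under box constraints.

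**Keywords** Infinitely many state problems · Oracle complexity · Nonconvex optimization · Variance reduction · Lower bounds

## 1 Introduction and problem statement

Throughout, $V=[0,1]^d$, and $C(V)$ is the space of continuous real functions on $V$. We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|$ for the Euclidean norm, the spectral norm of a matrix, and the total variation of a measure. Moreover, $x_+=\max\{x,0\}$.

We study the cost of solving problems of the form
$$\min_{u\in U}F(u),\qquad F(u)=J(f(u,\cdot)).\tag{1.1}$$
The property function $f$ depends on a design $u$ and an index $v\in V$, such as a load direction, a wavelength or an uncertain material parameter. Each evaluation of $f$ and $\nabla_uf$ requires a state solve. The basic examples of $J$ are
$$J_\lambda(\varphi)=\int_V\varphi\,dv+\lambda\int_V\Big(\varphi-\int_V\varphi\Big)^2dv,\qquad\lambda\ge0,\tag{1.2}$$
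which give the expected value and the robust mean–variance objective.

Pflug et al. (2020) proposed the continuous stochastic gradient (CSG) method for (1.1). Their idea was that regularity in $v$ allows old state solves to be reused, even if $F$ is nonconvex and $J$ is nonlinear. They proved convergence, and Grieshammer et al. (2024a, b) extended the theory and studied rates numerically. This leaves open how much work regularity in $v$ can save, whatever method is used.

For strongly convex expected values, much is known. Jadbabaie et al. (2020) use local polynomial interpolation in $v$, and Nobile et al. (2025) use least-squares control variates. Closest to our question, Geiersbach et al. (2026) show that an unbiased modification of CSG has error of order $N^{-1/2-1/d}$ after $N$ solves for jointly Lipschitz gradients, and that this is optimal. In that setting, optimization costs as much as one randomized quadrature (Bakhvalov 1959).

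Structural optimization problems, however, are usually nonconvex, and the sharp nonconvex results known to us make no use of regularity in $v$. For a single state the complexity is $\varepsilon^{-2}$ (Carmon et al. 2020). For expected values, recursive variance reduction (Nguyen et al. 2017; Fang et al. 2018) gives $\varepsilon^{-3}$. This is optimal under mean-square smoothness (Arjevani et al. 2023) and extends to compositions of finite-dimensional expectations (Zhang and Xiao 2021). For $n$ states the complexity is $n+\sqrt n\,\varepsilon^{-2}$ (Fang et al. 2018; Peng et al. 2026). None of these results covers a general functional of the whole response $f(u,\cdot)$.

We answer the question for the class (1.1) under the assumptions of Section 1.1, uniformly in the design dimension. The answer involves three exponents:
$$a_0=2+\frac{(d-r)_+}{s},\qquad a_1=2+\frac{(d-2r)_+}{d+2s},\qquad a_2=1+\frac d{ps}.\tag{1.3}$$
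Up to logarithms, deterministic methods need $\varepsilon^{-a_0}$ solves. Randomized methods need $\varepsilon^{-a_1}$ solves for (1.2) and $\varepsilon^{-\max\{a_1,a_2\}}$ solves for general $J$ (Theorem 17). The Lipschitz setting of Pflug et al. (2020) corresponds to $s=p=1$, $r=0$, where the exponents are as follows.

| Methods and functional | $d=1$ | $d=2$ | $d=3$ | any $d$ |
|---|---|---|---|---|
| Randomized, $J_\lambda$ | $7/3$ | $5/2$ | $13/5$ | $3-2/(d+2)$ |
| Randomized, general $J$ | $7/3$ | $3$ | $4$ | $\max\{7/3,d+1\}$ |
| Deterministic, either case | $3$ | $4$ | $5$ | $d+2$ |

Thus, any Hölder regularity in the index improves on $\varepsilon^{-3}$ for (1.2), whereas a general $J$ imposes a curse of dimension on every method. With enough regularity, infinitely many states cost only a constant factor more than one.

Section 2 describes the randomized algorithm, and Section 3 proves the upper bounds. Section 4 proves the lower bounds and assembles the main theorem. Section 5 lists open questions.

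### 1.1 Formal statement of the problem

Fix integers $d,p\ge1$ and real numbers $s>0$, $r\in[0,s]$ and $B\ge3$. Let $g$ map $V$ to a Euclidean space. For $\alpha=j+\vartheta$ with $j\in\mathbb N_0$ and $\vartheta\in(0,1]$, let $|g|_\alpha$ be the maximum of the supremum norms of the partial derivatives of order at most $j$ and the $\vartheta$-Hölder constants of those of order $j$. Thus $|\cdot|_1$ is the Lipschitz norm. We put $|g|_0=\|g\|_\infty$.

**Assumption 1 (Property function)** *The set $U\subset\mathbb R^{d_u}$ is nonempty, compact and convex. Each $f(\cdot,v)$ is continuously differentiable near $U$, and for all $u,u'\in U$,*
$$|f(u,\cdot)|_s\le1,\qquad|\nabla_uf(u,\cdot)|_s\le1,\qquad|\nabla_uf(u,\cdot)-\nabla_uf(u',\cdot)|_r\le\|u-u'\|.$$

**Assumption 2 (Outer functional)** *On the ball $\{\|\varphi\|_\infty<2\}$ of $C(V)$, the functional $J$ is $p$ times Fréchet differentiable and $|J|\le B$. For $1\le j\le p$ there are signed measures $\mu_j(\varphi)$ on $V^j$ with*
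$$D^jJ(\varphi)[\psi_1,\dots,\psi_j]=\int_{V^j}\psi_1(v_1)\cdots\psi_j(v_j)\,d\mu_j(\varphi),$$
$$\|\mu_j(\varphi)\|\le B,\qquad\|\mu_j(\varphi)-\mu_j(\varphi')\|\le B\|\varphi-\varphi'\|_\infty.$$

It follows that $|F|\le B$ and that $\nabla F(u)=\int_V\nabla_uf(u,\cdot)\,d\mu_1(f(u,\cdot))$ is $2B$-Lipschitz.

**Remark 3 (Examples)** Other bounds on $f$ are reduced to Assumption 1 by rescaling $f$ and the argument of $J$. On the cube, the hypotheses of Pflug et al. (2020), including the Lipschitz continuity of $f$ used in their Corollary 15, then give the case $s=p=1$, $r=0$. If $f$ is smooth in both variables, $r=s$ can be arbitrarily large.

The functional $J_\lambda$ satisfies Assumption 2 for every $p$, with $B=3+8\lambda$. Indeed, $\mu_1$ has density $1+2\lambda(\varphi-\int\varphi)$, the measure $\mu_2$ is $2\lambda$ times the difference of the uniform distributions on the diagonal and on $V^2$, and all further $\mu_j$ vanish. By the chain rule, nested integrals $\int\Gamma(\int\varphi(v',v'')\,dv'')\,dv'$ with smooth $\Gamma$ also qualify for every $p$, with a suitable $B$.

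Let $\mathcal P_U$ be the orthogonal projection onto $U$. We call $u\in U$ *$\varepsilon$-stationary* if
$$R(u):=\|\mathcal P_U(u-\nabla F(u))-u\|\le\varepsilon.$$

**Definition 4 (Complexity)** A *state solve*, or *query*, at $(u,v)\in U\times V$ returns $f(u,v)$ and $\nabla_uf(u,v)$. An algorithm knows $U$, $J$, $\varepsilon$ and the fixed parameters, and chooses its queries adaptively. Only queries are counted.

Let $N^{\rm ran}(\varepsilon)$ be the least $N$ with the following property. For every $d_u$, $U$ and $J$ as above, some randomized algorithm with at most $N$ queries returns an $\varepsilon$-stationary point with probability at least $1/2$, for each $f$ satisfying Assumption 1. Define $N^{\rm det}(\varepsilon)$ likewise for deterministic algorithms. A subscript $\lambda$ means that $J=J_\lambda$ is fixed.

The letters $c$ and $C$ denote positive constants depending only on $d,s,r,p,B$ and, where it occurs, $\lambda$. The same applies to the threshold implicit in "small $\varepsilon$". None of them depends on $d_u$ or $U$.

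## 2 Multilevel gradient tracking

When the design moves a little, the fine details of $f(u,\cdot)$ change less than its coarse features. Fine details can therefore be reused for longer. The method maintains a surrogate of $f(u,\cdot)$ in which each scale has its own refresh period. It expands $DJ$ around this surrogate and tracks the expansion, scale by scale, with random corrections.

Several ingredients are classical. Multilevel interpolation with sampling goes back to Heinrich and Sindambiwe (1999), and Taylor correction of a pilot estimate is standard in functional estimation (Nemirovski 2000). The recursive corrections and the capped step follow Nguyen et al. (2017), Fang et al. (2018) and Zhang and Xiao (2021).

### 2.1 The algorithm

Let $I_k$ be continuous piecewise tensor-product Lagrange interpolation on the dyadic cubes of side $2^{-k}$. We use degree $\lceil s\rceil$ in each variable and equidistant nodes including the endpoints. Put $I_{-1}=0$ and $\Delta_k=I_k-I_{k-1}$.

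To divide an error budget among the levels $0,\dots,K$, define for $\beta\in\mathbb R$
$$S_K(\beta)=\sum_{k=0}^K2^{k\beta/2},\qquad\omega_k^K(\beta)=\frac{2^{k\beta/2}}{S_K(\beta)}.$$
These weights sum to one, and
$$\sum_{k=0}^K\frac{2^{k\beta}}{\omega^K_k(\beta)}=S_K(\beta)^2\le\begin{cases}C,&\beta<0,\\(K+1)^2,&\beta=0,\\C2^{K\beta},&\beta>0.\end{cases}\tag{2.1}$$

Let $\eta\in(0,1)$ be a small bound on the step length. For the iterates $u_t$, write $f_t=f(u_t,\cdot)$ and $g_t=\nabla_uf(u_t,\cdot)$, with $u_t=u_0$ for $t<0$.

**The surrogate.** Let $L$ be the least integer with $2^{-Ls}\le\eta^{1/p}$, and put
$$q'_k=\big\lceil\omega_k^L(d-s)\,2^{ks}\eta^{1/p-1}\big\rceil,\qquad0\le k\le L.$$
For each $k$, write $t=(i+\vartheta)q'_k$ with $i\in\mathbb N_0$ and $\vartheta\in[0,1)$, and set
$$\varphi_{k,t}=\Delta_k\big((1-\vartheta)f_{(i-1)q'_k}+\vartheta f_{iq'_k}\big),\qquad\varphi_t=\sum_{k=0}^L\varphi_{k,t},\qquad\psi_t=f_t-\varphi_t.\tag{2.2}$$
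Level $k$ needs new state solves only when $q_k'$ divides $t$. The interpolation in time prevents jumps of $\varphi_t$.

**The level terms.** Let $W$ be the disjoint union of $V^1,\dots,V^p$. Let $\nu_t$ be the signed measure on $W$ that equals $\mu_j(\varphi_t)/(j-1)!$ on $V^j$. For a pair $z=(\psi,g)$ of a scalar and a vector function, define $Q[z]$ on $W$ by
$$Q[z](v_1,\dots,v_j)=\psi(v_1)\cdots\psi(v_{j-1})\,g(v_j).$$
Let $K$ be the least integer with $2^{-K(s+d/2)}\le\eta$. Put $\Pi_k=I_k$ for $k<K$ and $\Pi_K=\mathrm{Id}$. With $z_t=(\psi_t,g_t)$, set
$$Y_{k,t}=Q[\Pi_kz_t]-Q[\Pi_{k-1}z_t],\qquad G_{k,t}=\int_WY_{k,t}\,d\nu_t,\qquad0\le k\le K.$$
One point value of $Y_{k,t}$ costs at most $C$ state solves. For $k<K$, the vector $G_{k,t}$ is determined exactly by $C2^{kd}$ solves.

**Sampling.** Let $\nu$ be a known signed measure with sign function $\varsigma=d\nu/d|\nu|$. A *sample* of $\int Yd\nu$ is $\|\nu\|\varsigma(w)Y(w)$, where $w$ has law $|\nu|/\|\nu\|$. It is zero if $\nu=0$. A sample is unbiased and has norm at most $\|\nu\|\|Y\|_\infty$. Finally, put
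$$\omega_k=\omega_k^K(d/2-r),\qquad q_k=\big\lceil\omega_k2^{k(r+d/2)}\big\rceil,\qquad b_k=2^{k(d/2-r)}/\omega_k.$$

**Algorithm 1** Given $u_0\in U$, set $T=\lceil\eta^{-2}\rceil$. For $t=0,\dots,T-1$:

1. Form $\varphi_t$ and $\nu_t$.
2. For each $k\le K$ such that $q_k$ divides $t$: if $k<K$, set $\hat G_{k,t}=G_{k,t}$. If $k=K$, let $\hat G_{K,t}$ be the mean of $2^{Kd}$ independent samples of $\int Y_{K,t}\,d\nu_t$.
3. For every other $k\le K$, draw a Poisson number $n_{k,t}$ with mean $b_k$ and set
$$\hat G_{k,t}=\hat G_{k,t-1}+\frac1{b_k}\sum_{i=1}^{n_{k,t}}E_i.$$
The $E_i$ are independent. Each is the sum of a sample of $\int(Y_{k,t}-Y_{k,t-1})\,d\nu_t$ and a sample of $\int Y_{k,t-1}\,d(\nu_t-\nu_{t-1})$.
4. With $\hat G_t=\sum_k\hat G_{k,t}$, set
$$D_t=\mathcal P_U(u_t-\hat G_t)-u_t,\qquad u_{t+1}=u_t+\frac{\eta D_t}{\max\{\eta,\|D_t\|\}}.\tag{2.3}$$

Return one of $u_0,\dots,u_{T-1}$, chosen uniformly at random.

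By (2.3), all iterates lie in $U$ and $\|u_{t+1}-u_t\|\le\eta$.

## 3 Convergence analysis

After two preliminary lemmas, we show that the gradient error is of order $\eta$ at every iteration. We then count the state solves.

### 3.1 Preliminary results

**Lemma 5 (Interpolation)** *For $\alpha\in\{0,r,s\}$, $k\ge0$ and continuous $g$ with values in any Euclidean space,*
$$\|I_kg\|_\infty\le C\|g\|_\infty,\qquad\|g-I_kg\|_\infty+\|\Delta_kg\|_\infty\le C2^{-k\alpha}|g|_\alpha.$$
*Moreover, $\Delta_k^2=\Delta_k$, $\Delta_k\Delta_l=0$ for $k\ne l$, and $g=\sum_k\Delta_kg$ uniformly. Under Assumption 1,*
$$\|\Delta_k(f(u,\cdot)-f(u',\cdot))\|_\infty\le C2^{-ks}\|u-u'\|.\tag{3.1}$$

*Proof* The Lebesgue constant is the same on every cube, which gives the first bound and the case $\alpha=0$. For $\alpha>0$, subtract on each cube a Taylor polynomial of degree $\lceil\alpha\rceil-1$, which $I_k$ reproduces. Subtracting a constant instead gives uniform convergence for continuous $g$.

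Both the spaces and the nodes are nested. Hence $I_kI_l=I_{\min\{k,l\}}$, which yields the identities for $\Delta_k$. Finally, $\Delta_k$ commutes with $\nabla_u$, so (3.1) follows by integration along the segment from $u'$ to $u$. □

**Lemma 6 (Descent)** *For arbitrary vectors $\hat G_t$, put $e_t=\|\hat G_t-\nabla F(u_t)\|$. The iteration (2.3) with $T=\lceil\eta^{-2}\rceil$ satisfies*
$$\frac1T\sum_{t<T}R(u_t)\le(3B+1)\eta+\frac2T\sum_{t<T}e_t.$$

*Proof* The projection inequality gives $\hat G_t^\top D_t\le-\|D_t\|^2$. Since $\nabla F$ is $2B$-Lipschitz,
$$\begin{aligned}F(u_{t+1})-F(u_t)&\le-\min\{\eta,\|D_t\|\}\|D_t\|+\eta e_t+B\eta^2\\&\le-\eta\|D_t\|+\eta e_t+(B+1)\eta^2.\end{aligned}$$
The projection is nonexpansive, so $|R(u_t)-\|D_t\||\le e_t$. Sum over $t$ and use $|F|\le B$. □

### 3.2 Error in the approximate gradient

The next two lemmas hold for every realization, because they use only $\|u_{t+1}-u_t\|\le\eta$. Statements about increments refer to $t\ge1$.

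**Lemma 7 (Error in the surrogate)** *For all $k\ge0$,*
$$\|\psi_t\|_\infty\le C\eta^{1/p},\qquad\|\varphi_t-\varphi_{t-1}\|_\infty\le C\eta,$$
$$\|\Delta_k\psi_t\|_\infty\le C2^{-ks},\qquad\|\Delta_k(\psi_t-\psi_{t-1})\|_\infty\le C\eta2^{-ks}.$$

*Proof* Both times used in (2.2) are within $2q'_k$ of $t$. By (3.1),
$$\|\Delta_kf_t-\varphi_{k,t}\|_\infty\le Cq'_k\eta2^{-ks}\le C\big(\omega_k^L(d-s)\eta^{1/p}+\eta2^{-ks}\big).$$
Summing over $k\le L$ and adding $\|f_t-I_Lf_t\|_\infty\le C\eta^{1/p}$ proves the first bound.

Formula (2.2) remains valid for $\vartheta=1$. Each increment of $\varphi_{k,t}$ therefore has the form $\Delta_k(f_{iq'_k}-f_{(i-1)q'_k})/q'_k$, and its norm is at most $C\eta2^{-ks}$. Summation gives the second bound.

By Lemma 5, $\Delta_k\psi_t=\Delta_kf_t-\varphi_{k,t}$, where $\varphi_{k,t}=0$ for $k>L$. Both terms have size at most $C2^{-ks}$ and increments at most $C\eta2^{-ks}$. □

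For small $\eta$ we thus have $\|\varphi_t\|_\infty<2$. The algorithm is then well defined, and
$$\|\nu_t\|\le C,\qquad\|\nu_t-\nu_{t-1}\|\le C\eta.\tag{3.2}$$

**Lemma 8 (Level terms)** *For small $\eta$ and $0\le k\le K$,*
$$\Big\|\nabla F(u_t)-\sum_{l=0}^KG_{l,t}\Big\|\le C\eta,\qquad\|Y_{k,t}\|_\infty\le C2^{-ks},\qquad\|Y_{k,t}-Y_{k,t-1}\|_\infty\le C\eta2^{-kr}.$$

*Proof* The sum telescopes to $\int Q[z_t]\,d\nu_t$. For a unit vector $e$, consider
$$\vartheta\mapsto DJ(\varphi_t+\vartheta\psi_t)[e^\top g_t],\qquad\vartheta\in[0,1].$$
Its value at $1$ is $e^\top\nabla F(u_t)$. Its Taylor polynomial of degree $p-1$ at $0$, evaluated at $1$, is $e^\top\int Q[z_t]\,d\nu_t$. Its derivative of order $p-1$ has Lipschitz constant at most $B\|\psi_t\|_\infty^p\le C\eta$. This proves the first bound.

Apply Lemma 5 to $g_t$, and sum the level bounds of Lemma 7 for $\psi_t$. Since $r\le s$, we obtain
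$$\|\Pi_kz_t\|_\infty\le C,\qquad\|\Pi_k(z_t-z_{t-1})\|_\infty\le C\eta,$$
$$\|(\Pi_k-\Pi_{k-1})z_t\|_\infty\le C2^{-ks},\qquad\|(\Pi_k-\Pi_{k-1})(z_t-z_{t-1})\|_\infty\le C\eta2^{-kr}.$$
Changing one factor at a time writes $Y_{k,t}$ as a sum of at most $p$ products. In each product, one factor comes from $(\Pi_k-\Pi_{k-1})z_t$ and the others from $\Pi_kz_t$ or $\Pi_{k-1}z_t$. Such a product has size at most $C2^{-ks}$ and increment at most $C\eta(2^{-kr}+2^{-ks})$. □

**Corollary 9 (Error in the gradient)** *For small $\eta$ and all $t<T$, Algorithm 1 satisfies $\mathbb E\|\hat G_t-\nabla F(u_t)\|^2\le C\eta^2$.*

*Proof* After step 2, the error at a level $k<K$ is zero. At level $K$, its mean square is at most $C2^{-2Ks-Kd}\le C\eta^2$.

For step 3, condition on all draws before iteration $t$. They determine $G_{k,t}$ and $G_{k,t-1}$. Each $E_i$ has mean $G_{k,t}-G_{k,t-1}$, and its norm is at most $C\eta2^{-kr}$ by Lemma 8 and (3.2). The scaled Poisson sum therefore has the same mean, and its variance is
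$$\mathbb E\|E_1\|^2/b_k\le C\eta^22^{-2kr}/b_k.$$
The errors added between two refreshes are thus martingale differences. There are at most $q_k-1$ of them, so their sum has mean square at most
$$C(q_k-1)\eta^22^{-2kr}/b_k\le C\eta^2\omega_k^2.$$
Minkowski's inequality over $k$ and the first bound of Lemma 8 finish the proof. □

### 3.3 Convergence result

**Theorem 10 (Randomized upper bound)** *For small $\varepsilon$,*
$$N^{\rm ran}(\varepsilon)\le C\varepsilon^{-\max\{a_1,a_2\}}\log^2(1/\varepsilon).$$
*The logarithm can be omitted unless $r=d/2$ or $(p,s)=(1,d)$.*

*Proof* By Lemma 6 and Corollary 9, the output of Algorithm 1 has expected residual at most $C\eta$. Choose $\eta=c\varepsilon$ so that this is at most $\varepsilon/4$. The residual then exceeds $\varepsilon$ with probability at most $1/4$.

Since $2^{kd}/q_k\le b_k$, the expected cost of steps 2 and 3 is at most
$$C\sum_{k\le K}\big(2^{kd}(1+T/q_k)+Tb_k\big)\le C\big(2^{Kd}+TS_K(d/2-r)^2\big).$$
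We have $2^K\le2\eta^{-2/(d+2s)}$. By (2.1), this cost is at most $C\eta^{-a_1}$, with an extra factor $\log^2(1/\eta)$ if $r=d/2$.

The surrogate costs at most
$$C\sum_{k\le L}2^{kd}(1+T/q'_k)\le C\big(2^{Ld}+\eta^{-1-1/p}S_L(d-s)^2\big),$$
where $2^L\le2\eta^{-1/(ps)}$. For $d>s$ this is at most $C\eta^{-a_2}$. For $d\le s$ it is at most $C\eta^{-2}$, with an extra factor $\log^2(1/\eta)$ if $(p,s)=(1,d)$.

Abort the run if it would exceed four times this bound on the total expected cost. That happens with probability at most $1/4$. □

**Theorem 11 (Deterministic upper bound)** *For small $\varepsilon$, $N^{\rm det}(\varepsilon)\le C\varepsilon^{-a_0}\log^2(1/\varepsilon)$. The logarithm can be omitted unless $r=d$.*

*Proof* Now let $K$ be the least integer with $2^{-Ks}\le\eta$, and put $q_k=\lceil\omega_k^K(d-r)2^{kr}\rceil$. Recompute $\Delta_kf_t$ and $\Delta_kg_t$ whenever $q_k$ divides $t$. Let $\tilde f_t$ and $\tilde g_t$ be the sums of the most recent values over $k\le K$. By Lemma 5,
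$$\|\tilde f_t-f_t\|_\infty+\|\tilde g_t-g_t\|_\infty\le C\eta+C\sum_{k\le K}(q_k-1)\eta2^{-kr}\le C\eta.$$
Hence $\hat G_t=\int\tilde g_t\,d\mu_1(\tilde f_t)$ has error at most $C\eta$.

Run (2.3) and return the iterate with the smallest $\|D_t\|$. By Lemma 6 and $|R(u_t)-\|D_t\||\le C\eta$, its residual is at most $C\eta$. The cost is at most $C(2^{Kd}+TS_K(d-r)^2)$. Take $\eta=c\varepsilon$ and use (2.1) and $d/s\le a_0$. □

## 4 Lower bounds

The hard instances are chains of hidden directions that must be discovered in order, as in Carmon et al. (2020). Section 4.2 spreads each direction over many states, as Peng et al. (2026) do for finite sums. Its deterministic part uses a resisting oracle in the manner of Woodworth and Srebro (2016).

Regularity in $v$ adds a constraint that is absent for finite sums: the states may differ only slightly, however long the chain is. We meet it by letting only the last active link depend on $v$, using a variant of the smoothed progress indicator of Arjevani et al. (2023). Section 4.3 uses a different mechanism, in which $J$ decodes a secret stored in the response.

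### 4.1 Definitions and preliminary results

For $\rho>0$, let $\mathcal B_M(\rho)=[-\rho/\sqrt M,\rho/\sqrt M]^M$. The *alignment* of $x\in\mathcal B_M(\rho)$ with $\sigma\in\{\pm1\}^M$ is $\sigma^\top x/(\rho\sqrt M)\in[-1,1]$.

Let $\Sigma$ be a sum of at most $M$ independent uniform signs, with coefficients of modulus at most $1/M$. The inequality of Hoeffding (1963) gives
$$\mathbb P(\Sigma\ge\beta)\le e^{-M\beta^2/2},\qquad\beta>0.\tag{4.1}$$

**Lemma 12 (Residual on a box)** *Let $\mathcal B_M(\rho)$ be a Cartesian factor of $U$, with variable $x$, and let $0<\gamma\le\rho$. Suppose that at $u$ the alignment of $x$ with $\sigma$ is at most $3/4$, and that $\nabla_xF(u)=-\beta\sigma/\sqrt M$ with $\beta\ge\gamma$. Then $R(u)\ge\gamma/8$.*

*Proof* The numbers $o_i=1-\sigma_ix_i\sqrt M/\rho$ lie in $[0,2]$ and have mean at least $1/4$. Coordinate $i$ of the projected step has modulus
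$$\min\{\beta,\rho o_i\}/\sqrt M\ge\gamma o_i/(2\sqrt M).$$
The quadratic mean of the $o_i$ is at least their arithmetic mean, which gives the claim. □

Fix a smooth nondecreasing $\Psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[3/4,\infty)$. From now on, $T$ is the length of the chain. For $y\in\mathbb R^T$, put $y_0=1$ and
$$w_j(y)=\Psi(y_j)\prod_{i>j}(1-\Psi(y_i)),\qquad0\le j\le T.$$

**Lemma 13 (Selection of the last active link)** *Let $u\mapsto y\in\mathbb R^T$ be linear with norm at most $1/\rho$. Let $\Gamma_0,\dots,\Gamma_T$ be smooth, with $|\Gamma_j|\le A_0$, $\|\nabla\Gamma_j\|\le A_1$ and $\|\nabla^2\Gamma_j\|\le A_2$ on $U$. Then $\Gamma=\sum_jw_j(y)\Gamma_j$ satisfies on $U$*
$$|\Gamma|\le A_0,\qquad\|\nabla\Gamma\|\le C\Big(\frac{A_0}\rho+A_1\Big),\qquad\|\nabla^2\Gamma\|\le C\Big(\frac{A_0}{\rho^2}+\frac{A_1}\rho+A_2\Big),$$
*with $C$ independent of $T$.*

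*Proof* Consider independent trials with success probabilities $\beta_i=\Psi(y_i)$. Then $w_j$ is the probability that the last success occurs at $j$. In particular, $\sum_jw_j=1$.

For constants $|\alpha_j|\le1$, let $E=\sum_j\alpha_jw_j$. This function is affine in each $\beta_i$. For $i\ge1$ we have $\partial E/\partial\beta_i=\tilde\alpha_iP_i$, where $P_i=\prod_{l>i}(1-\beta_l)$, and where $|\tilde\alpha_i|\le2$ and $\tilde\alpha_i$ depends only on the $\beta_l$ with $l<i$. For $i<k$, it follows that
$$\Big|\frac{\partial^2E}{\partial\beta_i\partial\beta_k}\Big|\le2P_{ik},\qquad P_{ik}=\prod_{l>i,\,l\ne k}(1-\beta_l).$$
Nonnegativity of $\Psi$ implies $\Psi'^2\le2\|\Psi''\|_\infty\Psi$. Therefore
$$\sum_i(\partial_{y_i}E)^2\le C\sum_i\beta_iP_i\le C,\qquad\sum_{i<k}(\partial_{y_i}\partial_{y_k}E)^2\le C\sum_{i<k}\beta_i\beta_kP_{ik}\le C.$$
In the last step, $\beta_i\beta_kP_{ik}$ is the probability that $i$ and $k$ are the last two successes. The diagonal entries of $\nabla_y^2E$ are bounded as well. Hence $\|\nabla_yE\|+\|\nabla_y^2E\|\le C$.

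Choosing the $\alpha_j$ as suitable signs shows that $\sum_j|Dw_j[e]|\le C$ and $\sum_j|D^2w_j[e,e']|\le C$ for all unit vectors $e,e'$. The product rule gives the result. □

We also need a bound for bump functions. Let $\chi_i$ be rescaled copies of a fixed smooth function with compact support in $(0,1)^d$, placed in nonoverlapping cubes of side $h\le1$. For any vectors $x_i$,
$$\Big|\sum_ix_i\chi_i\Big|_\alpha\le Ch^{-\alpha}\max_i\|x_i\|,\qquad\alpha\in\{r,s\}.\tag{4.2}$$
Indeed, derivatives of order $j$ are bounded by $Ch^{-j}\max_i\|x_i\|$. The Hölder bound follows by treating distances below and above $h$ separately.

**Simulated runs.** An algorithm with fewer than $N$ queries can be padded to make exactly $N$, the last one at its output. We divide these queries into phases. For phase $j$ we will specify a function $f^{[j]}$ and a set of *good* queries, at which $f^{[j]}$ and $f$ have the same value and design gradient.

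The *simulated run* answers all queries of phase $j$ with $f^{[j]}$. If all its queries are good, it coincides with the true run, by induction. Suppose that this has probability at least $3/4$ for a random $f$, and that a good last query is never $\varepsilon$-stationary. Then, for some fixed $f$, the algorithm succeeds with probability at most $1/4$. So the complexity is at least $N$.

### 4.2 The cost of integration

**Theorem 14 (Lower bounds for mean and variance)** *For each $\lambda\ge0$ and small $\varepsilon$,*
$$N_\lambda^{\rm ran}(\varepsilon)\ge c\,\varepsilon^{-a_1},\qquad N_\lambda^{\rm det}(\varepsilon)\ge c\,\varepsilon^{-a_0}.$$

*Proof* **The instance.** Put $\gamma=16\varepsilon$, and let $\kappa\in(0,1)$ be a small constant. We will choose $h\in\{1/4,1/8,\dots\}$ and $\Lambda\ge1$ such that
$$\gamma\Lambda\le\kappa h^s,\qquad\text{and}\quad\gamma\Lambda\to0\ \text{ as }\varepsilon\to0.\tag{4.3}$$
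Set
$$n=h^{-d},\qquad\rho=\frac{\gamma\Lambda}{\kappa h^r}\in[\gamma/\kappa,1],\qquad T=\Big\lfloor\frac\kappa{\gamma\rho}\Big\rfloor\ge\frac{\kappa^2h^r}{2\gamma^2\Lambda}.$$
Partition $V$ into $n$ cubes of side $h$, carrying bumps $\chi_i$ as in (4.2) with $\int\chi_i=1/n$.

Let $U=\mathcal B_M(\rho)^T$, with blocks $u^1,\dots,u^T$, and let $y_j$ be the alignment of $u^j$ with a sign vector $\sigma_j$. We will choose vectors $\tau_{ji}\in\mathbb R^M$ with
$$\frac1n\sum_{i=1}^n\tau_{ji}=\sigma_j,\qquad\|\tau_{ji}\|_{\ell^1}\le2M,\qquad\|\tau_{ji}\|\le\Lambda\sqrt M.$$
Put $\xi_{ji}=\tau_{ji}^\top u^j/(\rho\sqrt M)$ and $\xi_j(u,v)=\sum_i\xi_{ji}\chi_i(v)$, so that $\int\xi_j\,dv=y_j$. Define
$$f(u,v)=-\gamma\rho\sum_{j=1}^T\Big[\Psi(y_{j-1})(1+y_j)+w_{j-1}(y)\big(\xi_j(u,v)-y_j\big)\Big].\tag{4.4}$$

**Regularity.** Write $f=f^0(u)+\sum_if^i(u)\chi_i(v)$, where $f^i=-\gamma\rho\sum_jw_{j-1}\xi_{ji}$ for $i\ge1$. We have $|\xi_{ji}|\le2$ and $\|\nabla\xi_{ji}\|\le\Lambda/\rho$. The sum $\sum_j\Psi(y_{j-1})(1+y_j)$ has bounded partial derivatives and a bounded tridiagonal Hessian in $y$. Together with Lemma 13, this gives
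$$|f^0|\le C\gamma\rho T,\qquad\|\nabla f^0\|\le C\gamma\sqrt T,\qquad\|\nabla^2f^0\|\le C\gamma/\rho,$$
$$|f^i|\le C\gamma\rho,\qquad\|\nabla f^i\|\le C\gamma\Lambda,\qquad\|\nabla^2f^i\|\le C\gamma\Lambda/\rho.$$
The bounds in the first line are at most $C\kappa$. Those in the second are at most $C\kappa h^s$, $C\kappa h^s$ and $C\kappa h^r$, respectively. Here $C$ is independent of $\kappa$. By (4.2), Assumption 1 holds once $\kappa$ is small enough.

**Stationary points.** The mean of $f$ is $-\gamma\rho\sum_j\Psi(y_{j-1})(1+y_j)$. Suppose that $y_T\le3/4$, and let $j\ge1$ be the first index with $y_j\le3/4$. Then $\Psi(y_{j-1})=1$, so the derivative of the mean with respect to $y_j$ is at most $-\gamma\rho$. For $\lambda=0$, Lemma 12 gives $R(u)\ge2\varepsilon$.

The gradient of the variance is $2\int(f-\int f)(\nabla_uf-\int\nabla_uf)\,dv$. Its norm is at most $C\gamma\rho\cdot\gamma\Lambda=o(\varepsilon)$, by (4.3). As the projection is nonexpansive, $y_T\le3/4$ implies $R(u)>\varepsilon$ for each fixed $\lambda$ and small $\varepsilon$.

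**Phases.** There are $T$ phases. A query in phase $j$ is good if $y_i<1/2$ for all $i\ge j$. Let $f^{[j]}$ be (4.4) with $y_j,\dots,y_T$ replaced by zero and with $\xi_j$ left unchanged.

Near a good design, the summands after the $j$th vanish, and the $j$th equals $\Psi(y_{j-1})(1+\xi_j)$. The earlier summands involve $y_j,\dots,y_T$ only through values of $\Psi$ that are zero. Thus $f=f^{[j]}$ there.

**Randomized algorithms.** Take $\Lambda=\sqrt n$, and let $M$ be a multiple of $n$. Divide the $M$ coordinates into $n$ equal groups. Let $\tau_{ji}$ equal $n\sigma_j$ on group $i$ and zero elsewhere. Draw all signs independently and uniformly, and give each phase $n/4$ queries.

A simulated answer in phase $j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$ and on one group of $\sigma_j$. Before a query in this phase, condition on the random choices of the algorithm, on $\sigma_1,\dots,\sigma_{j-1}$, and on the groups of $\sigma_j$ already touched. This determines the query, and the other signs remain independent and uniform.

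The touched groups contribute at most $1/4$ to $y_j$. By (4.1), the query is bad with probability at most $Te^{-M/32}$. For large $M$, all queries are therefore good with probability at least $3/4$. Hence
$$N_\lambda^{\rm ran}(\varepsilon)\ge Tn/4\ge c\gamma^{-2}h^{r-d/2}.$$
If $r\ge d/2$, take $h=1/4$. Otherwise, take the smallest dyadic $h$ with $\gamma\le\kappa h^{s+d/2}$. In both cases (4.3) holds and the bound is at least $c\varepsilon^{-a_1}$.

**Deterministic algorithms.** Take $\Lambda=2$ and give each phase $n/2$ queries. Answer the queries of phase $j$ by $f^{[j]}$ with $\xi_j$ replaced by zero. This involves only data from earlier phases.

At the end of phase $j$, choose $\sigma_j$ so that $y_j<1/2$ at all queries made so far. This is possible by (4.1) if $Tne^{-M/8}<1$. Choose $n/2$ cubes that were not queried in this phase. Put $\tau_{ji}=2\sigma_j$ for these cubes and $\tau_{ji}=0$ for the others.

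For the resulting $f$, every query is good, and $\xi_j(\cdot,v)=0$ at every index $v$ queried in phase $j$. All answers were therefore correct, and the output is not $\varepsilon$-stationary. Hence
$$N_\lambda^{\rm det}(\varepsilon)\ge Tn/2\ge c\gamma^{-2}h^{r-d}.$$
Take $h=1/4$ if $r\ge d$, and otherwise the smallest dyadic $h$ with $2\gamma\le\kappa h^s$. □

### 4.3 The cost of a nonlinear functional

Ignoring logarithms, the next chain has $1/\varepsilon$ links, each locked by a password. The password is stored in details of $f(u,\cdot)$ of amplitude $\varepsilon^{1/p}$, using the secret sharing scheme of Shamir (1979). The functional $J$ decodes it, so the exact gradient points towards the design that opens the lock. An algorithm must solve about $\varepsilon^{-d/(ps)}$ states before it learns anything about this direction.

**Theorem 15 (Lower bound for general functionals)** *For small $\varepsilon$,*
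$$N^{\rm ran}(\varepsilon)\ge\varepsilon^{-a_2}\log^{-C}(1/\varepsilon).$$

*Proof* **Parameters.** Put
$$\gamma=32\varepsilon,\qquad\ell=\lceil8(2+d/s)\ln(1/\gamma)\rceil,\qquad\kappa=\ell^{-s-2},\qquad\delta=(\gamma\kappa^{-2p-2})^{1/p},$$
$$T=\lfloor\kappa/\gamma\rfloor,\qquad m=\big\lfloor(\kappa/\delta)^{d/s}/(2\ell)\big\rfloor,\qquad n=2m\ell.$$
As $\varepsilon\to0$, we have $\delta\ell\to0$ and $T,m\to\infty$. For small $\varepsilon$, moreover,
$$\gamma\le\kappa^4\delta,\qquad2m<2^\ell,\qquad\varepsilon^{-a_2}\log^{-C}(1/\varepsilon)\le Tm\le\gamma^{-1-d/s}.\tag{4.5}$$
We show that $N^{\rm ran}(\varepsilon)\ge Tm$.

**The code.** Identify the field with $2^\ell$ elements with $\{\pm1\}^\ell$ by any bijection, and fix $2m$ distinct nonzero field elements. The values at these points of a polynomial $P$ of degree at most $m$ are its *shares*. Concatenating them gives a codeword $\mathbf c\in\{\pm1\}^n$, whose *secret* is $\theta(\mathbf c)=P(0)$. Let $\mathcal C$ be the set of codewords. Polynomial interpolation gives two facts:

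- Distinct polynomials differ in at least $m$ shares. Thus $\theta$ is well defined, and distinct codewords have Euclidean distance at least $2\sqrt m$.
- For uniformly random $P$, the secret remains uniform given the values of any $m$ or fewer shares.

**The functional.** Place nonoverlapping cubes in $V$: one of side $c$, then $\ell$ of side $c\ell^{-1/d}$, and $n$ of side $cn^{-1/d}$. Fix a smooth bump with compact support in $(0,1)^d$, and a smooth probability density supported where the bump equals one. Rescaling to the cubes gives bumps $\chi_0,\chi'_i,\chi''_i$ and probability densities $\zeta_0,\zeta'_i,\zeta''_i$. Define
$$X_i(\varphi)=\frac1{\kappa\delta}\int\varphi\zeta_i'\,dv\quad(i\le\ell),\qquad Z_i(\varphi)=\frac1\delta\int\varphi\zeta_i''\,dv\quad(i\le n).$$
Fix a smooth, nonnegative, nondecreasing $\Phi$, bounded together with all its derivatives, with $\Phi'\ge1$ on $[-2,2]$. Set
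$$D_{\mathbf c}(Z)=\frac1m\sum_{i=1}^n\big(\sin(\pi Z_i/2)-\mathbf c_i\big)^2,$$
$$\Gamma(X,Z)=\sum_{\mathbf c\in\mathcal C}\big(1-\Psi(D_{\mathbf c}(Z))\big)\,\Phi\big(\theta(\mathbf c)^\top X/\sqrt\ell\big),$$
$$J(\varphi)=\int\varphi\zeta_0\,dv-\gamma\delta\,\Gamma(X(\varphi),Z(\varphi)).$$

The closed sets $\{D_{\mathbf c}\le3/4\}$ are disjoint, by the distance between codewords. Near any point, at most one summand of $\Gamma$ is therefore nonzero. The mixed partial derivatives of $D_{\mathbf c}$ vanish. Its pure derivatives of any order from $1$ to $p+1$ have absolute values summing to at most $Cn/m\le C\ell$. By the chain and product rules,
$$\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}\Gamma|\le C\ell^j,\qquad0\le j\le p+1,\tag{4.6}$$
where the indices run over all coordinates of $(X,Z)$.

The derivatives of $J$ are represented by linear combinations of products of the probability densities. By (4.6), the contribution of $\Gamma$ to each of the norms and Lipschitz constants in Assumption 2 is at most
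$$C\gamma\delta\Big(\frac\ell{\kappa\delta}\Big)^{p+1}=C(\ell\kappa)^{p+1}\le1.$$
Thus Assumption 2 holds with $B=3$. The functional $J$ does not depend on the hidden data chosen next.

**The property function.** Let $U=\mathcal B_\ell(\delta)\times\mathcal B_M(1)^T$, with $u=(x,u^1,\dots,u^T)$. Draw independent uniform sign vectors $\sigma_1,\dots,\sigma_T$ and codewords $\mathbf c^0,\dots,\mathbf c^T$. Let $y_j$ be the alignment of $u^j$ with $\sigma_j$, and let $t_j$ be the alignment of $x$ with $\theta(\mathbf c^j)$.

Fix a smooth function $A$ with $A=0$ on $[-1,1]$, $0\le A'\le1$, and $A'=1$ outside $(-2,2)$. Put
$$H(u)=-\gamma\delta\sum_{j=1}^TA(y_j/\delta)-\gamma\delta\sum_{j=0}^{T-1}w_j(y)\Psi(t_j)\Phi(y_{j+1}/\delta),\qquad\bar Z(y)=\sum_{j=0}^Tw_j(y)\mathbf c^j,$$
$$f(u,\cdot)=H(u)\chi_0+\kappa\sum_{i=1}^\ell x_i\chi_i'+\delta\sum_{i=1}^n\bar Z_i(y)\chi_i''.\tag{4.7}$$
By Lemma 13, each $\bar Z_i$ has bounded value, gradient and Hessian. The same lemma, with direct differentiation of the first sum in $H$, gives
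$$|H|\le C\gamma T,\qquad\|\nabla H\|\le C\gamma\sqrt T,\qquad\|\nabla^2H\|\le C\gamma/\delta.$$
All three bounds are at most $C\kappa$. By (4.2), the constants of $f$ in Assumption 1 are at most
$$C\big(\kappa+\kappa\ell^{s/d}+\delta n^{s/d}\big)\le C\ell^{-2}\le1.$$
The objective is
$$F(u)=H(u)-\gamma\delta\,\Gamma(x/\delta,\bar Z(y)).$$

**Stationary points.** We claim that $y_T\le3/4$ implies $R(u)\ge\gamma/16=2\varepsilon$.

Suppose first that some $j\ge1$ has $y_j\le3/4$ and $|y_j|\ge2\delta$. Then $A'(y_j/\delta)=1$. By Lemma 13 and (4.6), the terms in $\partial F/\partial y_j$ that come from differentiating the weights have total size at most $C\gamma\delta\ell$. The term containing $\Phi'(y_j/\delta)$ is nonpositive. Hence
$$\partial F/\partial y_j\le-\gamma+C\gamma\delta\ell\le-\gamma/2,$$
and Lemma 12 for the block $u^j$ proves the claim.

Otherwise, each $y_i$ either exceeds $3/4$ or lies in $(-2\delta,2\delta)$. Let $j\in\{0,\dots,T-1\}$ be the last index with $y_j>3/4$. Near $u$ we have $w_j=1$ and $\bar Z=\mathbf c^j$, so
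$$F=-\gamma\delta\Big[\sum_iA(y_i/\delta)+\Psi(t_j)\Phi(y_{j+1}/\delta)+\Phi(t_j)\Big].$$
If $t_j\le3/4$, we use $\nabla_xF=-\beta\,\theta(\mathbf c^j)/\sqrt\ell$ with $\beta\ge\gamma\Phi'(t_j)\ge\gamma$, and apply Lemma 12 to the block $x$. If $t_j>3/4$, then $\partial F/\partial y_{j+1}\le-\gamma$, because $|y_{j+1}|<2\delta$. Lemma 12 then applies to $u^{j+1}$. This proves the claim.

**Phases.** Use phases $j=0,\dots,T-1$ of $m$ queries each. A query in phase $j$ is good if $t_j<1/2$ and $|y_i|<\delta$ for all $i>j$. By the claim, a good last query is not $\varepsilon$-stationary.

Let $f^{[j]}$ be (4.7) with $t_j,y_{j+1},\dots,y_T$ replaced by zero. Near a good design we have $\Psi(t_j)=0$, and $A(y_i/\delta)=\Psi(y_i)=0$ for $i>j$. Hence $f=f^{[j]}$ there. A simulated answer in phase $j$ depends only on $\sigma_1,\dots,\sigma_j$, on $\mathbf c^0,\dots,\mathbf c^{j-1}$, and on at most one share of $\mathbf c^j$.

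Before a query in phase $j$, condition on the random choices of the algorithm, on these sign vectors and earlier codewords, and on the shares of $\mathbf c^j$ already touched. This determines the query. For $\mathbf c^j$, the conditioning only prescribes the values of fewer than $m$ shares, even though their positions were chosen adaptively. So $\theta(\mathbf c^j)$ is still uniform, and so are $\sigma_{j+1},\dots,\sigma_T$.

By (4.1), the probability that any simulated query is bad is at most
$$Tm\big(e^{-\ell/8}+2Te^{-M\delta^2/2}\big).$$
By (4.5) and the choice of $\ell$, we have $Tme^{-\ell/8}\le\gamma$. The whole expression is at most $1/4$ for small $\varepsilon$ and large $M$. □

**Remark 16 (The original Lipschitz class)** Pflug et al. (2020) additionally require $DJ(\varphi)$ to have a density that is Lipschitz in both $\varphi$ and $v$. For $s=p=1$, the lower bounds persist under this requirement. It is trivially met by $J_0$. In Theorem 15 the density is
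$$\zeta_0-\frac\gamma\kappa\sum_i\partial_{X_i}\Gamma\,\zeta'_i-\gamma\sum_i\partial_{Z_i}\Gamma\,\zeta''_i.$$
We have $|\partial_{X_i}\Gamma|\le C$ and $|\partial_{Z_i}\Gamma|\le C/m$. The gradients of these two functions have entries whose absolute values sum to at most $C\ell$ and $C\ell/m$, respectively. The Lipschitz norm of the density in $v$ is therefore at most $C(1+\gamma\ell^2/\kappa+\gamma\ell n^{1/d})$. Its Lipschitz constant in $\varphi$ is at most $C\gamma\ell^2/(\kappa^2\delta)$. Both are bounded independently of $\varepsilon$, since $\kappa=\ell^{-3}$, $\gamma=\kappa^4\delta$ and $n^{1/d}\le\kappa/\delta$.

### 4.4 Complexity result

**Theorem 17 (Main theorem)** *Consider (1.1) on $V=[0,1]^d$ under Assumptions 1 and 2, with unrestricted design dimension and the cost model of Definition 4. Let $a_0,a_1,a_2$ be given by (1.3), and put $a=\max\{a_1,a_2\}$. For small $\varepsilon$, the following hold.*

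*(a) For randomized algorithms and general $J$,*
$$\varepsilon^{-a}\log^{-C}(1/\varepsilon)\le N^{\rm ran}(\varepsilon)\le C\varepsilon^{-a}\log^2(1/\varepsilon).$$
*If $a_1\ge a_2$, the lower bound improves to $c\varepsilon^{-a}$. The logarithm in the upper bound can be omitted unless $r=d/2$ or $(p,s)=(1,d)$.*

*(b) For each $\lambda\ge0$,*
$$c\varepsilon^{-a_1}\le N^{\rm ran}_\lambda(\varepsilon)\le C\varepsilon^{-a_1},$$
*with an extra factor $\log^2(1/\varepsilon)$ on the right if $r=d/2$.*

*(c) Both $N^{\rm det}(\varepsilon)$ and $N^{\rm det}_\lambda(\varepsilon)$ lie between $c\varepsilon^{-a_0}$ and $C\varepsilon^{-a_0}$, with an extra factor $\log^2(1/\varepsilon)$ in the upper bound if $r=d$.*

*All lower bounds already hold when $U$ is a box.*

*Proof* Since $J_0$ satisfies Assumption 2, part (a) follows from Theorems 10, 14 and 15. For (b), use Theorem 14, and apply Theorem 10 with an integer $p\ge\max\{2,d/s\}$, as Remark 3 permits. Part (c) follows from Theorems 11 and 14. □

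**Corollary 18 (Comparison with a single state)** *In the setting of Theorem 17, the exponent $a$ equals the single-state exponent $2$ if and only if $d\le\min\{2r,ps\}$. If this inequality is strict, $N^{\rm ran}(\varepsilon)$ is of exact order $\varepsilon^{-2}$, and Algorithm 1 uses on average a bounded number of state solves per iteration.*

*Proof* This follows from (1.3), Theorem 17(a) and the cost bounds in the proof of Theorem 10. □

## 5 Conclusion and outlook

For Hölder regular problems on a cube, the randomized cost of (1.1) has two sources. The exponent $a_1$ is the price of tracking an integral along a descent path, and it is always below $3$. The exponent $a_2$ is the price of resolving the response well enough for a nonlinear functional, and it decreases as the functional becomes smoother. Both prices apply to every method based on state solves, including CSG with any weights and step sizes. Algorithm 1 matches the larger of them up to logarithms.

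The results have several limits. They count state solves only, and the arithmetic cost of sampling from the measures associated with $J$ depends on the functional. The hard instances have a design dimension that grows polynomially in $1/\varepsilon$, so better rates may hold for a fixed number of design variables. The functional in Theorem 15 is constructed for the purpose, and particular functionals of the same smoothness can be cheaper.

It remains open whether the logarithmic gaps can be closed, and whether the optimal exponents can be reached without knowing $s$ and $r$. The practical performance of Algorithm 1 on structural problems has not been tested.
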